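# ON THE DE BRUIJN–NEWMAN CONSTANTS OF THE TRUNCATIONS OF THE RIEMANN ξ-FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H_R$ be the entire function obtained by cutting off the Fourier integral of the Riemann ξ-function at $t=R$. As $R\to\infty$, its de Bruijn–Newman constant $\Lambda(R)$ is shown to grow like $2\pi e^{4R}/R$, with a second term determined by the first zero of the complementary error function. It is also shown that there is a number $R_*\in(1/4,1/3)$ such that $H_R$ has only real zeros precisely when $R\le R_*$. This solves a problem of Csordas and Yang. The Riemann Hypothesis is not assumed.

**A.M.S. (MOS) Subject Classification Codes.** 30D10, 30C15, 11M26

**Key Words and Phrases.** Riemann ξ-function, finite Fourier transform, de Bruijn–Newman constant

## 1. Introduction

Csordas and Yang [6] close their article with the functions $H_R(x)=\int_0^R\Phi(t)\cos xt\,dt$, which converge to the (rescaled) Riemann ξ-function. Csordas and Varga [5, Theorem 3.6] proved that $H_R$ has only real zeros for $R\le0.11$, and [6] asks whether this happens for other values of $R$. We ask a quantitative question: *how far is $H_R$ from having only real zeros, as measured by its de Bruijn–Newman constant $\Lambda(R)$?*

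The constant of the limit function lies in $[0,1/2]$ ([1], [17]). In Section 2 we show that $\Lambda(R)$ nevertheless tends to infinity, and we determine it to within $O(1/R)$ (Theorem 2.1). The same proof gives the asymptotic width of the narrowest horizontal strip containing the zeros of $H_R$. Section 3 collects some numerical estimates. In Section 4 we determine the set of all $R$ for which $H_R$ has only real zeros (Theorem 4.4), and we end with an open problem.

## 2. The de Bruijn–Newman constant of $H_R$

We use the normalization of [6]:

$$H(z):=\frac18\,\xi\Big(\frac12+\frac{iz}2\Big)=\int_0^\infty\Phi(t)\cos zt\,dt,\qquad \Phi(t):=\sum_{n=1}^\infty(2\pi^2n^4e^{9t}-3\pi n^2e^{5t})e^{-\pi n^2e^{4t}}.$$

The zeros of $H$ lie in $|\operatorname{Im}z|<1$. The kernel $\Phi$ is positive and even. For $t>0$ it decreases, and $\log\Phi(\sqrt t)$ is strictly concave ([4]; see also [2, Theorems 4.1 and 4.2]). Put $V:=-\log\Phi$. Then $V'(t)/t$ is positive and strictly increasing for $t>0$, and so $V$ is strictly convex.

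Throughout the paper,

$$L:=\pi e^{4R},\qquad\lambda:=V'(R),\qquad\sigma:=V''(R).$$

For $R\ge1/6$, the terms with $n\ge2$ multiply the first term of $\Phi(R)$ by a factor between $1$ and $1+20e^{-3L}$. The first term gives

$$V(R)=L-R-\log(2L^2-3L),\quad\lambda=4L-9-\frac{12}{2L-3},\quad\sigma=16L+\frac{96L}{(2L-3)^2},\tag{2.1}$$

with errors less than $10^{-6}$, $10^{-4}$ and $10^{-2}$, respectively. Likewise $V'''(R)=O(L)$.

Let

$$H_{R,\tau}(z):=\int_0^Re^{\tau t^2}\Phi(t)\cos zt\,dt,\qquad H_R:=H_{R,0}.$$

By a theorem of Pólya [16], if $H_{R,\tau}$ has only real zeros, then so does $H_{R,\tau'}$ for every $\tau'>\tau$. As in [14, Section 3], the *de Bruijn–Newman constant* $\Lambda(R)$ is the infimum of such $\tau$. By Hurwitz' theorem, $H_{R,\tau}$ has only real zeros if and only if $\tau\ge\Lambda(R)$. We also set

$$\Delta(R):=\sup\{|\operatorname{Im}z|:H_R(z)=0\}.$$

The model for large $R$ is the function

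$$F(\omega):=\int_0^\infty e^{-v^2-2\omega v}\,dv=\tfrac12\sqrt\pi\,e^{\omega^2}\operatorname{erfc}\omega .$$

Its zeros are simple, and $2\omega F(\omega)\to1$ as $\omega\to\infty$ in any right half-plane. Hence it has a zero $\omega_1$ of greatest real part $-\alpha$, and for some $c>0$,

$$|F(\omega)|\ge\frac{c\,\varepsilon}{1+|\omega|}\qquad(\operatorname{Re}\omega\ge-\alpha+\varepsilon,\ 0<\varepsilon\le1).\tag{2.2}$$

The tabulated value is $\alpha=1.3548\ldots$ [8].

The zeros of erfc are known to describe the partial sums of $e^z$ near the corner of the Szegő curve [13], and they play a similar part below. Other truncations of ξ have been studied by Haglund [9], who cuts off the series for $\Phi$, and by Jenkins and McLaughlin [10], who treat the Taylor polynomials. Csordas and Yang returned to finite transforms in [7], which we have not been able to consult. We know of no earlier study of $\Lambda(R)$.

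**Theorem 2.1.** *As $R\to\infty$,*

$$R\,\Lambda(R)=2L-\alpha\sqrt{8L-2L/R}+O(1),\qquad\Delta(R)=4L-4\alpha\sqrt{2L}+O(1).\tag{2.3}$$

*Proof.* We treat two kernels together:

(i) $K(t)=e^{\tau t^2}\Phi(t)$ on $J=[0,R]$;

(ii) $K(t)=e^{yt}\Phi(t)$ on $J=[-R,R]$.

Both are unimodal, by the properties of $V$. Let $\kappa:=-\frac12(\log K)''(R)$, which is $\sigma/2-\tau$ in case (i) and $\sigma/2$ in case (ii). Fix a large constant $A\ge3$ and a sign. For large $R$ we can choose $\tau\in(0,\lambda/(2R))$, respectively $y$, so that

$$\lambda-2\tau R=2\alpha\sqrt\kappa\pm2A,\qquad\text{respectively}\qquad\lambda-y=2\alpha\sqrt\kappa\pm2A .$$

By (2.1), $\kappa\asymp L$, and $R\tau$ and $y$ are given by the right-hand sides of (2.3). It therefore suffices to show that $\Lambda(R)\le\tau$ and $\Delta(R)\le y$ for the minus sign, and that the opposite inequalities hold for the plus sign. The constants below do not depend on $A$, provided $R$ is large in terms of $A$.

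Put $w:=\alpha\pm A/\sqrt\kappa$ and

$$k(v):=K(R-v/\sqrt\kappa)/K(R),\qquad k_0(v):=e^{2wv-v^2}\qquad(v\ge0),$$

where $K=0$ outside $J$. For $v\le\sqrt\kappa$, Taylor's formula shows that $\log(k/k_0)$ is $O(v^3/\sqrt\kappa)$ and that its derivative is $O(v^2/\sqrt\kappa)$. Thus, for a small fixed $\varepsilon>0$, we have $k(v)\le e^{2wv-v^2/2}$ on $[0,\varepsilon\sqrt\kappa]$, and $k'(\varepsilon\sqrt\kappa)<0$. By unimodality, $k$ is decreasing and $O(e^{-c\kappa})$ on the rest of its support, which has length at most $2R\sqrt\kappa$.

Consequently $k-k_0$ vanishes at $0$, and its $L^1$-norm and total variation are $O(\kappa^{-1/2})$. Let $E(p):=\int_JK(t)e^{pt}dt$ and $P:=p/(2\sqrt\kappa)$. Integrating by parts when $|P|\ge1$, we obtain

$$\left|\frac{\sqrt\kappa\,e^{-pR}}{K(R)}E(p)-F(P-w)\right|\le\frac{C}{\sqrt\kappa\,(1+|P|)}\qquad(\operatorname{Re}p\ge0).\tag{2.4}$$

*The minus sign.* If $A$ is large, then by (2.2), $|F(P-w)|$ is at least twice the right-hand side of (2.4). Hence $E(p)\ne0$ for $\operatorname{Re}p\ge0$. In case (ii), $E(p)=2H_R(i(y+p))$, so $\Delta(R)\le y$.

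In case (i), $E(-p)=O(1/|p|)$ in the right half-plane for fixed $R$. Thus $E(-p)/E(p)$ is bounded and analytic there. It has modulus $1$ on the imaginary axis and tends to $0$ as $p\to+\infty$, so its modulus is less than $1$ for $\operatorname{Re}p>0$. Since $2H_{R,\tau}(ip)=E(p)+E(-p)$, we get $\Lambda(R)\le\tau$.

*The plus sign.* On the circle $|P-w-\omega_1|=A/(2\sqrt\kappa)$ we have $\operatorname{Re}p\ge A$ and $|F(P-w)|\ge cA/\sqrt\kappa$. In case (i) we also have

$$\big|\sqrt\kappa\,e^{-pR}E(-p)/K(R)\big|\le e^{-AR}\|k\|_1=o(\kappa^{-1/2}).$$

For large $A$, Rouché's theorem and (2.4) give a zero inside the circle. It is a zero of $E(p)+E(-p)$ in case (i) and of $E(p)$ in case (ii). Hence $\Lambda(R)>\tau$ and $\Delta(R)>y$. □

**Remark 2.2.** It is asserted in [6], after (3.14), that $\Delta(R)\le1$ for large $R$, as a consequence of Hurwitz' theorem. That theorem controls the zeros only on compact sets. By Proposition 4.1 below, the assertion fails for every $R\ge1/3$.

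## 3. Some numerical estimates

Let $\pm h_j$, with $\operatorname{Re}h_j>0$, be the zeros of $H$. Those with $\operatorname{Re}h_j<10^9$ are real [11], and

$$h_1=28.26945\ldots,\qquad h_2=42.04407\ldots,\qquad h_3=50.02171\ldots.$$

The first moments $b_k=\int_0^\infty t^{2k}\Phi(t)\,dt$ are [3]

$$b_0=0.06214009\ldots,\qquad b_1=7.178732\ldots\times10^{-4},\qquad b_2=2.314725\ldots\times10^{-5}.$$

All further decimal constants come from evaluating elementary expressions. Let $\bar\mu(R)$ be the slope of the chord of $V$ over $[R,R+\pi/h_1]$. From (2.1) we obtain the following table, in which $\Phi$ and $\lambda$ are rounded down and $\bar\mu$ is rounded up.

| $R$ | $1/4$ | $0.29$ | $0.30$ | $0.31$ | $1/3$ |
|---|---|---|---|---|---|
| $\Phi(R)$ | 0.03018 | 0.01014 | 0.00742 | 0.00534 | 0.002311 |
| $\lambda$ | 24.30 | 30.38 | 32.04 | 33.78 | 38.09 |
| $\bar\mu(R)$ | 33.4 | 41 | 43.1 | 45.2 | 50.6 |

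By (2.1) we also have $V'^2>V''$ on $[1/6,\infty)$, so $\Phi$ is convex there.

If $a$ is non-increasing and integrable and $x>0$, then pairing consecutive half-periods gives

$$\int_0^\infty a(u)\sin xu\,du\ge0.\tag{3.1}$$

The inequality is strict if $a$ decreases strictly near $0$.

**Lemma 3.1.** *Let $a$ be smooth, positive, strictly decreasing and log-concave on $[0,\infty)$, with $a(0)=1$, and let $x>0$.*

*(i) Let $-\pi/2\le\phi<\pi/2$ and $u_0=(\pi/2-\phi)/x$, and define $\mu$ by $a(u_0)=e^{-\mu u_0}$. Then*

$$\int_0^\infty a(u)\cos(xu+\phi)\,du\ge\frac{\mu\cos\phi-x\sin\phi-xe^{-\mu(u_0+\pi/x)}}{x^2+\mu^2}.\tag{3.2}$$

*In particular, taking $\phi=-\pi/2$ and $u_0=\pi/x$,*

$$\int_0^\infty a(u)\sin xu\,du\ge\frac{x(1-e^{-2\pi\mu/x})}{x^2+\mu^2}.\tag{3.3}$$

*(ii) If $a$ is also convex, then*

$$\int_0^\infty a(u)\cos xu\,du\ge0,\qquad x\int_0^\infty a(u)\sin xu\,du\ge1-\frac{|a'(0)|}x .$$

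*If in addition $a(\pi/x)\ge e^{-3.45}$, then $x\int_0^\infty a(u)\sin xu\,du\ge0.45$.*

*Proof.* (i) On $[0,u_0]$ the cosine is non-negative and $a\ge e^{-\mu u}$. On $[u_0,u_0+\pi/x]$ the cosine is non-positive and $a\le e^{-\mu u}$. The rest of the integral is non-negative by (3.1). Replacing $a$ by $e^{-\mu u}$ on these two intervals gives (3.2).

(ii) Integrate by parts. The first two inequalities then follow from (3.1) and the second mean value theorem, applied to $-a'$. For the last one, put $\delta=-\log a(\pi/x)$. If $\delta\le1$, then $|a'(0)|/x\le1/\pi$. If $1\le\delta\le3.45$, then (3.3) gives the lower bound $(1-e^{-2\delta})/(1+\delta^2/\pi^2)$. Bounding numerator and denominator separately on $[1,2.9]$ and on $[2.9,3.45]$, we see that this exceeds $0.45$. □

**Lemma 3.2.** *Let $B(x):=0.0104\,x^{5/2}e^{-\pi x/8}$.*

*(i) $|H(x+3i)|>1.1\times10^{-4}$ for $0\le x\le31$.*

*(ii) $|H(x+iy)|\le B(x)$ for $x\ge32$ and $|y|\le3$.*

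*(iii) $|H'(x)|\le B(x)/2$ for $x\ge35$.*

*Proof.* With $s=2+ix/2$, we have

$$|H(x+3i)|=\frac{|s(s-1)\zeta(s)|}{16\pi}\Big(\frac{\pi x/4}{\sinh(\pi x/4)}\Big)^{1/2},\qquad\frac{\zeta(4)}{\zeta(2)}\le|\zeta(s)|\le\zeta(2).$$

This expression exceeds $0.02$ for $x\le1$. It is at least $0.0041\,x^{5/2}e^{-\pi x/8}$ for all $x>0$, and at most $B(x)$ for $x\ge32$. This proves (i), and (ii) for $y=3$.

In the Hadamard product of $H$, a pair of zeros $a\pm i\beta$ contributes to $|H(x+iy)|^2$ a constant multiple of

$$(x-a)^4+2(x-a)^2(y^2+\beta^2)+(y^2-\beta^2)^2 .$$

Since $|\beta|<1$, the maximum over $|y|\le3$ occurs at $y=3$. The same holds for the factor of a real zero, and (ii) follows.

By log-concavity, $B(x+v)\le B(x)e^{-bv}$ for some $b\in(0,\pi/8)$. Cauchy's formula on the circle of radius $3$ now gives

$$|H'(x)|\le\frac{B(x)}{6\pi}\int_0^{2\pi}e^{-3b\cos\vartheta}\,d\vartheta\le\tfrac13e^{9b^2/4}B(x)<\tfrac12B(x).\qquad\square$$

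**Lemma 3.3.** *We have $H(26.5)<2.6\times10^{-4}$. For $h_1<x<h_2$, put $u=x-h_1$ and $\eta=-H'/H$. Then:*

*(i) $-1.08\times10^{-4}<H(x)<0$;*

*(ii) $\eta(x)>1/(h_2-x)$ if $x\ge32.98$;*

*(iii) $\eta(x)\le0.294+0.028u-1/u$ if $x\le36$, and $\eta(x)\le0.54$ if $x\le38$;*

*(iv) $H'(x)<3.03\times10^{-5}$.*

*Proof.* We compare the Taylor series of $H$ with its Hadamard product, as in [6, Theorem 2.3]. This gives

$$\sum_jh_j^{-2}=\frac{b_1}{2b_0},\qquad\sum_jh_j^{-4}=\Big(\frac{b_1}{2b_0}\Big)^2-\frac{b_2}{12b_0}.$$

Hence

$$S_1:=\sum_{j\ge3}h_j^{-2}=0.0039592\ldots,\qquad S_2:=\sum_{j\ge3}h_j^{-4}=4.37\ldots\times10^{-7}.$$

Let $0<x<h_2$, $j\ge3$ and $q=x^2/h_j^2$. If $h_j$ is real, then

$$\log(1-q)\le-q-\frac{q^2}2,\qquad0\le\frac q{1-q}-q\le\frac{q^2}{1-x^2/h_3^2}.$$

If $h_j$ is not real, then $|h_j|>10^9$ and $|\arg h_j|<10^{-9}$, and the real parts satisfy the same inequalities. Summing over $j$, we find

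$$|H(x)|\le b_0\Big|1-\frac{x^2}{h_1^2}\Big|\Big(1-\frac{x^2}{h_2^2}\Big)e^{-S_1x^2-S_2x^4/2},\tag{3.4}$$

$$\eta(x)=\frac{2x}{h_2^2-x^2}-\frac{2x}{x^2-h_1^2}+2S_1x+\frac{2\vartheta S_2x^3}{1-x^2/h_3^2},\qquad0\le\vartheta\le1.\tag{3.5}$$

The bound at $26.5$ follows from (3.4). With $v=x^2-h_1^2>0$, the right-hand side of (3.4) is at most $1.566\times10^{-6}\,ve^{-0.005341v}$, which proves (i).

For (ii), take $\vartheta=0$ in (3.5) and note that

$$2x\Big(S_1-\frac1{x^2-h_1^2}\Big)>0.03>\frac1{h_2+x}.$$

For (iii), take $\vartheta=1$. The resulting expression is increasing and is less than $0.54$ at $x=38$. After adding $1/u$ it becomes convex, with values less than $0.294$ at $x=h_1$ and $0.507$ at $x=36$.

For (iv), write $H'=|H|\eta$. If $x\le34$, use (i) and $\eta<0.28$. On $[34,36]$ we have $\eta<0.39$, while (ii) and (3.4) give $|H|\le|H(34)|<7.4\times10^{-5}$. If $x\ge36$, use $B(36)/2<2.94\times10^{-5}$. □

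## 4. The reality of the zeros of $H_R$

We write $H_R=H-T$, where $T(z):=\int_R^\infty\Phi(t)\cos zt\,dt$.

**Proposition 4.1.** *If $R\ge1/3$, then $H_R$ has a zero with $\operatorname{Im}z>3$.*

*Proof.* For $p=y+ix$, put

$$U(p):=\int_R^\infty\Phi(t)e^{pt}dt=:\Phi(R)e^{pR}g(p),\qquad N(p):=U(p)+U(-p),\qquad M(p):=2H(ip).$$

Then $2H_R(ip)=M-N$. If $0\le y\le\lambda$, the function $e^{yu}\Phi(R+u)$ decreases strictly. By (3.1), $\operatorname{Im}g>0$ for $x>0$, so $U$ has no zeros in this strip.

*Step 1: the line $y=\lambda$.* Let $\psi(u):=V(R+u)-V(R)-\lambda u$. By (2.1) we have $\lambda\ge\max(38,100R)$, $\psi'(u)\ge4\lambda u$ and $\psi(1/\lambda)<0.1$. Moreover,

$$\int_0^1v(1-\cos zv)\,dv\ge\tfrac1{20}\min(z^2,1)\qquad(z>0).$$

Keeping only the range $u\le1/\lambda$ in the next integral, we obtain, for $x>0$,

$$\operatorname{Im}g=\frac1x\int_0^\infty\psi'e^{-\psi}(1-\cos xu)\,du\ge\frac16\min\Big(\frac x{\lambda^3},\frac1{\lambda x}\Big).$$

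The same bounds on $\psi$ give $\operatorname{Re}g\ge1/(2\lambda)$ for $|x|\le1$. On the other hand,

$$\rho:=e^{-2pR}g(-p)=e^{-2\lambda R}\int_0^\infty e^{-2\lambda u-\psi(u)}e^{-ix(2R+u)}\,du$$

satisfies $|\rho|\le e^{-2\lambda R}\min(1/(2\lambda),2/x)$ and $|\operatorname{Im}\rho|\le xe^{-2\lambda R}$. Since $6\lambda^3e^{-2\lambda R}<1$, it follows that on this line

$$\operatorname{Im}(e^{-pR}N)>0\quad(x>0),\qquad|U(-p)/U(p)|\le3\lambda^2e^{-2\lambda R}.$$

By (3.1), the function $e^{-pR}(M-N)=\int_0^{2R}\Phi(R-u)e^{-pu}du$ has negative imaginary part for $x>0$. Therefore

$$M/N\notin[1,\infty)\qquad(y=\lambda,\ x>0).\tag{4.1}$$

*Step 2: a logarithm.* As $|x|\to\infty$ in the strip $0\le y\le\lambda$, we have $g(\pm p)\sim\mp1/p$. Hence $U(-p)/U(p)$ is bounded in the strip. It has modulus $1$ on $y=0$, so the three lines theorem gives

$$|U(-p)/U(p)|\le(3\lambda^2)^{3/\lambda}e^{-6R}<0.27\qquad(3\le y\le\lambda).\tag{4.2}$$

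Thus $f:=\log(M/N)$ has an analytic branch on $3\le y\le\lambda$ that is real for $x=0$. Since $M$ decays exponentially in $x$, we have $\operatorname{Re}f<0$ on the segment $x=X$, $3\le y\le\lambda$, for all large $X$.

*Step 3: the line $y=3$.* We distinguish three ranges of $x$.

(a) *If $0\le x\le31$, then $\operatorname{Re}f>0$.* This follows from Lemma 3.2(i), because the convexity of $V$ gives

$$\frac{|N|}2\le\int_{1/3}^\infty\Phi(t)\cosh3t\,dt\le\frac{\Phi(1/3)}2\Big(\frac e{35}+\frac1{41e}\Big)<1.01\times10^{-4}.$$

(b) *If $31\le x\le4L$, then $\operatorname{Im}f<-2\pi$.* By (4.2), $\arg N\ge Rx-0.28$. Stirling's formula for $\Gamma(1+ix/4)$, whose remainder is at most $2/(3x)$, gives

$$\arg M\le\frac x4\log\frac x{4\pi e}+\frac{5\pi}4+\frac2{3x}+\log\zeta(2).$$

Hence $\operatorname{Im}f\le\frac x4\log\frac x{4eL}+4.73$. This bound decreases on $[31,4L]$. Since $L>11.918$, it is less than $-6.35$ at $x=31$.

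(c) *If $x\ge4L$, then $\operatorname{Re}f<0$.* The function $e^{3u}\Phi(R+u)$ is convex and $\lambda\le4L-9$, so Lemma 3.1(ii) gives $\operatorname{Im}g\ge12/x^2$. Also $\Phi(R)\ge346e^{-L}\ge346e^{-x/4}$. Since $x>47$, (4.2) yields

$$|N|/2\ge4000\,x^{-2}e^{-x/4}>B(x)\ge|M|/2 .$$

*Step 4.* Follow $f+2\pi i$ around the rectangle $3\le y\le\lambda$, $0\le x\le X$. Along the segment in (a), it stays in the open right half-plane and passes from above the real axis to below it. On the rest of the boundary it avoids $[0,\infty)$, by (b), (c), Step 2 and (4.1). Its winding number about $0$ is therefore not zero. Hence $f=-2\pi i$, and so $M=N$, at an interior point. □

For $R\le1/3$ we count sign changes at the points

$$x_k:=(k+\tfrac12)\pi/R,$$

a method that goes back to Pólya [15].

**Lemma 4.2.** *If $0<R\le1/3$ and $k\ge2$, then $(-1)^kH_R(x_k)>0$.*

*Proof.* Let $x=x_k$ and $I(R):=\int_0^\infty\Phi(R+u)\sin xu\,du>0$. Then

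$$(-1)^kH_R(x)=I(R)+(-1)^kH(x).$$

Suppose that $x\ge42$. With $x$ held fixed, we have $I(R)\ge I(R+2\pi/x)$. In bounding $I$ from below we may therefore assume that $1/6\le R\le1/3$. Since

$$V(1/3+\pi/42)-V(1/3)<3.45,\tag{4.3}$$

Lemma 3.1(ii) gives $xI\ge0.45\,\Phi(1/3)>10^{-3}$. On the other hand, $x|H(x)|\le xB(x)<3.44\times10^{-4}$.

If $x<42$, then $k$ is $2$ or $3$. For $k=3$ we have $x\in(h_1,h_2)$, so $H(x)<0$. For $k=2$ and $x\le h_1$ we have $H(x)\ge0$. In the remaining case, $0.186<R<0.278$. Then $\Phi(R)>0.0144$, and (3.3) with $16\le\mu\le41$ gives $I>1.4\times10^{-4}>|H(x)|$. □

**Lemma 4.3.** *If $1/4\le R\le1/3$, then $H_R$ has no multiple real zero $x>x_2$.*

*Proof.* Put $\mathcal W[G]:=G'(x)\cos Rx+RG(x)\sin Rx$. At a multiple zero we would have $-\mathcal W[H]=D$, where

$$D:=-\mathcal W[T]=\int_0^\infty\Phi(R+u)\big[(R+u\cos^2Rx)\sin xu+\tfrac12u\sin2Rx\,\cos xu\big]\,du .$$

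The function $u\Phi(R+u)$ is unimodal, with maximum at most $\Phi(R)/(e\lambda)$. Integrating the second term by parts, we get

$$D\ge R\Phi(R)\Big(\int_0^\infty a(u)\sin xu\,du-\frac1{e\lambda Rx}\Big),\quad a(u):=\Big(1+\frac{u\cos^2Rx}R\Big)\frac{\Phi(R+u)}{\Phi(R)}.\tag{4.4}$$

Here $a$ is decreasing and log-concave. It is also convex, because $V'^2-8V'>V''$ on $[1/4,\infty)$. The factor $R\Phi(R)$ decreases with $R$.

*Case 1: $x\ge42$.* By (4.3), (4.4) and Lemma 3.1(ii),

$$xD\ge\tfrac13\Phi(\tfrac13)(0.45-0.061)>2.99\times10^{-4}.$$

By Lemma 3.2, however, $x|\mathcal W[H]|\le\frac56xB(x)<2.87\times10^{-4}$.

*Case 2: $x\le h_1$.* Put $\theta:=Rx-3\pi$, so that

$$-T(x)=\cos\theta\int_0^\infty\Phi(R+u)\cos xu\,du-\sin\theta\int_0^\infty\Phi(R+u)\sin xu\,du.\tag{4.5}$$

Since $h_1<9\pi$, we have $-\pi/2<\theta<0$. Thus $-T(x)>0$ by Lemma 3.1, and so $H_R(x)>0$.

In the remaining cases, $h_1<x<42$. The slope of the chord of $V$ over $[R,R+\pi/x]$ then lies between $\lambda+5$ and $\bar\mu(R)$. Since $1/R\le4$, the number $\mu$ in (3.3) for the function $a$ of (4.4) satisfies $\lambda\le\mu\le\bar\mu(R)$. If $R\le0.29$ and $\theta\ge0$, then $x>32.49$, and the shorter chord gives $\mu\le39.4$. From (3.3), (4.4) and the table we find that $D>0$ throughout, and more precisely that

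$$D>\begin{cases}3.08\times10^{-5}&(R\le0.29,\ \theta\ge0),\\ 2.0\times10^{-5}&(0.29\le R\le0.30),\\ 1.4\times10^{-5}&(0.30\le R\le0.31).\end{cases}\tag{4.6}$$

By Lemma 4.2, the point $x_3$ is not a zero.

*Case 3: $x_3<x<42$.* Here $x>32.98$, $x_4>h_2$ and $\cos Rx>0$. By Lemma 3.3(ii),

$$R\tan Rx=R\cot R(x_4-x)<\frac1{x_4-x}<\eta(x).$$

Hence $-\mathcal W[H]=|H|\cos Rx\,(R\tan Rx-\eta)<0<D$.

In the last two cases $x<x_3$. Then $|\theta|<\pi/2$ and

$$-\mathcal W[H]=|H|\cos\theta\,(\eta-R\tan\theta).\tag{4.7}$$

*Case 4: $R\le0.29$.* If $\theta\ge0$, then $-\mathcal W[H]\le\max(H',0)<D$, by Lemma 3.3(iv) and (4.6).

If $\theta<0$, then $x<37.7$. Apply (3.2) to $\Phi(R+u)/\Phi(R)$, with $\phi=0$ and with $\phi=-\pi/2$. In both cases $24.3\le\mu\le41$, and we find that each integral in (4.5) exceeds $0.011\,\Phi(R)$. Thus $-T(x)>1.11\times10^{-4}>|H(x)|$, and $x$ is not a zero.

*Case 5: $R\ge0.29$.* Let $r$ be the largest of $0.29$, $0.30$, $0.31$ that does not exceed $R$. Then $5\pi/2<rx\le Rx<7\pi/2$, and so $R\tan Rx\ge r\tan rx$. Put $u=x-h_1$ and $v=x-5\pi/(2r)>u$. The function

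$$G(u):=\frac1u+r\tan rx-0.028u=\Big(\frac1u-\frac1v\Big)+\Big(\frac1v-r\cot rv\Big)-0.028u$$

is convex. Let $u_1:=3\pi/r-h_1$, so that $0<u_1<4.3$. For $u\ge u_1$ we have $r\tan rx\ge r^2(u-u_1)$, and therefore

$$G(u)\ge2\sqrt{r^2-0.028}-r^2u_1 .$$

Since $G'(u_1)<0.0003$, convexity shows that the same bound, lowered by $0.0013$, holds for $u<u_1$. By Lemma 3.3(iii), for $x\le36$ we obtain

$$\eta-R\tan\theta\le0.178,\quad0.081,\quad0\qquad\text{when}\quad r=0.29,\quad0.30,\quad0.31 .$$

If $36<x<x_3$, then $r\le0.30$, $x<38$ and $r\tan rx>0.46$, so these bounds remain valid. By (4.7) and Lemma 3.3(i), $-\mathcal W[H]$ is at most $1.93\times10^{-5}$, $0.88\times10^{-5}$ or $0$, respectively. In each case this is less than $D$. □

**Theorem 4.4.** *The function $m(R):=\min\{H_R(x):0\le x\le5\pi/(2R)\}$ has exactly one zero $R_*$ in $(0,1/3]$, and $1/4<R_*<1/3$. For every $R>0$,*

$$H_R\ \text{has only real zeros}\iff\Lambda(R)\le0\iff R\le R_* .$$

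*For $R<R_*$ all the zeros are simple. For $R_*<R\le1/3$ exactly four zeros are non-real.*

*Proof.* By Proposition 4.1, we need only consider $R\le1/3$. Two integrations by parts give

$$H_R(z)=\Phi(R)\frac{\sin Rz}z+O\big(e^{R|\operatorname{Im}z|}|z|^{-2}\big).$$

By Rouché's theorem, $H_R$ has exactly $2n$ zeros in $|z|<x_n$ for all large $n$. Lemma 4.2 provides a zero in each of the intervals $\pm(x_k,x_{k+1})$, $k\ge2$. Exactly four zeros remain.

Both $H_R(0)$ and $H_R(x_2)$ are positive. Hence, if $m(R)<0$, all the zeros are real and simple. If $m(R)=0$, all the zeros are real, and the only zero in $(0,x_2)$ is a double zero $x$.

We claim that this double zero satisfies $Rx>2\pi$. If $Rx\le\pi$, then $H_R'(x)=-\int_0^Rt\Phi(t)\sin xt\,dt<0$. If $\pi<Rx\le2\pi$, let $c$ be the value of $V'(t)/t$ at $t=\pi/x$. Since $V'(t)/t$ increases strictly,

$$xH_R(x)+cH_R'(x)=\Phi(R)\sin Rx+\int_0^R\big(V'(t)-ct\big)\Phi(t)\sin xt\,dt<0 .$$

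Both alternatives are impossible at a double zero.

Thus $2\pi<Rx<5\pi/2$, and $\partial H_R(x)/\partial R=\Phi(R)\cos Rx$ is positive near this point. It follows that the continuous function $m$ is negative immediately to the left of each of its zeros, and positive immediately to the right. Hence $m$ has at most one zero.

Proposition 4.1 forces $m(1/3)>0$. For $R=1/4$ and $x=26.5$, apply (3.2) to $\Phi(R+u)/\Phi(R)$ with $\phi=Rx-2\pi=0.3418\ldots$, for which $27.7<\mu<27.8$. This gives

$$T(26.5)>3.4\times10^{-4}>H(26.5),$$

so $m(1/4)<0$. Therefore $m$ has a unique zero $R_*\in(1/4,1/3)$. It is negative on $(0,R_*)$ and positive on $(R_*,1/3]$.

Finally, fix $k\ge2$. By Lemmas 4.2 and 4.3, the number of zeros in $(x_k,x_{k+1})$ is constant for $1/4\le R\le1/3$. It equals $1$ when $R=1/4$. If $R_*<R\le1/3$, there is no zero in $[0,x_2]$, so the four remaining zeros are non-real. □

A rough evaluation of $m$, made without error bounds and not used above, suggests that $R_*\approx0.256$.

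We end with an open problem. Theorem 4.4 shows that $\Lambda(R)$ stays positive once it has become positive, and Theorem 2.1 shows that it tends to infinity. Is $\Lambda(R)$ strictly increasing on $(0,\infty)$? Its study for finite $R$ continues the line of work on such constants begun by Newman [12].
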